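\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ls}{L_{\mathrm{sep}}}

\begin{document}
\title{Efficiency of the best separable approximation of spatial covariance structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regression on a square lattice, generalized least squares is often computed with a separable working covariance although the errors are isotropic. We determine how much variance this costs when the separable covariance is chosen in the best possible way. Let $K$ be the condition number of the true covariance matrix. For all mixtures of Mat\'ern covariances of bounded smoothness, the worst-case variance inflation, which is of order $K$ for least squares, is of order $\sqrt K$ with two or more regressors and is bounded with one regressor. This holds uniformly in the sample size and the range, including under long memory and infill sampling. For summable isotropic covariances that are valid in all dimensions, we find the exact limiting inflation for two or more regressors and an explicit optimal working spectrum. For one regressor we characterize the limit up to absolute constants. If the covariance is completely monotone, this limit is at most 2, and 2 cannot be improved.
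\end{abstract}

\section{Introduction}

Separable covariances are a standard device in the analysis of gridded data. The covariance matrix becomes a Kronecker product, so that the generalized least squares estimator (GLSE) requires only two small inversions. In agricultural field trials, products of autoregressions are in routine use (Martin 1979; Gilmour et al.\ 1997), although there is evidence that the underlying variation is close to isotropic (McCullagh and Clifford 2006).

A GLSE computed from an incorrect covariance is called a pseudo best estimator (PBE). Hirano (2012) derived the asymptotic covariance matrix of the PBE for a given separable autoregressive model. His work builds on Grenander and Rosenblatt (1957) and on the lattice theory of Yajima and Matsuda (2008). In his simulations, all of which have one regressor, the PBE was almost as accurate as the GLSE under isotropic Mat\'ern errors and often far more accurate than the least squares estimator (LSE). He left a theoretical comparison of the PBE and the LSE open. Behind these experiments lies a basic question: how much efficiency does separability itself cost?

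Earlier work addresses neighbouring questions. The worst design for a \emph{fixed} working covariance is given by the Kantorovich inequality (Watson 1955; Marshall and Olkin 1990). Bryan et al.\ (2024) characterized the diagonal weights that improve on the LSE, in determinant or trace, for all designs. Genton (2007) chose a separable approximation by the Frobenius norm, and Dette et al.\ (2020) estimated distances from separability. Closest to our problem, Li (2026) gave optimality criteria and bounds for the Kronecker product that minimizes the condition number relative to a given matrix. Such a condition number bounds the loss from above. It gives no lower bound, because the statistician knows the design and can adapt the working covariance to it. To our knowledge, the loss of the best separable PBE has not been determined for any nonseparable isotropic model.

This paper determines that loss. We optimize over all positive definite Kronecker products, Toeplitz or not, and allow the choice to depend on both the true covariance and the design. With two or more regressors, adapting to the design is of no help in the worst case, and the loss for Mat\'ern errors is of the order of the square root of that of the LSE. It is therefore unbounded as the range grows. With one regressor the loss is at most logarithmic in the two-regressor loss. For Mat\'ern errors it is bounded, and for the exponential covariance its asymptotic supremum is exactly 2.

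Several classical ideas enter the proofs. The upper bound in Theorem 2 combines the Kantorovich inequality with the four-corner formula of Rivlin and Sibner (1965) for the approximation problem of Diliberto and Straus (1951). Theorem 3 uses the layering of an ordered set by height (Mirsky 1971) and the potential of Rockafellar (1966). Theorem 1 uses a discrete version of the basis of Demmler and Reinsch (1975), together with extension arguments familiar from Sobolev spaces. The lower bounds for working covariances adapted to the design, and the results for one regressor, are the main new points.

Section 2 defines the loss of efficiency and Section 3 states the results. Section 4 gives examples and Section 5 lists open problems. Appendices A and B contain the lemmas and the proofs.

\section{Linear regression model and the loss of efficiency}

We observe $y=X\beta+\epsilon$ on $\{1,\ldots,N\}^2$, with the sites in lexicographic order. The $N^2\times p$ matrix $X$ is nonrandom and has full rank. The errors form a stationary field with mean zero, covariance function $\gamma$ and covariance matrix $\Sigma$. For a function $\phi$ on $[-\pi,\pi]^2$, let $T(\phi)$ be the $N^2\times N^2$ matrix with entries
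\[
T(\phi)_{t,u}=\frac1{(2\pi)^2}\int e^{i(t-u)'\lambda}\phi(\lambda)\,d\lambda .
\]
The spectral density $f$ is normalized so that $\Sigma=T(f)$. Matrix inequalities refer to quadratic forms. The map $T$ preserves order, and $T(g)$ is a Kronecker product if $g$ is separable, that is, if $g(\lambda)=g_1(\lambda_1)g_2(\lambda_2)$.

For a positive definite working covariance $G$, put
\[
\hat\beta(G)=(X'G^{-1}X)^{-1}X'G^{-1}y .
\]
The GLSE is $\hat\beta(\Sigma)$ and the LSE is $\hat\beta(I)$. We define the loss of $G$ and the loss of the best separable PBE by
\[
L(G,X)=\max_{c\ne0}\frac{\Var(c'\hat\beta(G))}{\Var(c'\hat\beta(\Sigma))},
\qquad
\Ls(X)=\inf_{A,B}L(A\otimes B,X),
\]
where $A$ and $B$ range over all positive definite $N\times N$ matrices.

Two facts will be used repeatedly. The first is the matrix Kantorovich inequality (Marshall and Olkin 1990). If $aG\le\Sigma\le bG$ with $a>0$, then for every $X$,
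\begin{equation}\label{kant}
L(G,X)\le\frac{(a+b)^2}{4ab}=\cosh^2\Bigl(\frac12\log\frac ba\Bigr).
\end{equation}
When $a$ and $b$ are the best constants, equality holds for some single regressor. In particular, the worst-case loss of the LSE is $(1+K)^2/(4K)$, where $K$ is the ratio of the extreme eigenvalues of $\Sigma$.

The second is a \emph{comparison principle}. If $a\Sigma_0\le\Sigma\le b\Sigma_0$, then each variance ratio in the definition of $L$ changes by a factor of at most $b/a$ when the true covariance $\Sigma$ is replaced by $\Sigma_0$. Indeed, the variance of every linear estimator changes by a factor in $[a,b]$, and hence so does the minimum over unbiased ones.

\section{Efficiency of the best separable PBE}

The Mat\'ern correlation with smoothness $\nu>0$ and inverse range $\kappa>0$ is
\[
\frac{2^{1-\nu}}{\Gamma(\nu)}(\kappa\|h\|)^\nu\mathcal K_\nu(\kappa\|h\|)
=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u}e^{-\kappa^2\|h\|^2/(4u)}\,du ,
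\]
where $\mathcal K_\nu$ is the modified Bessel function. Its spectral density on the lattice is
\begin{equation}\label{alias}
f(\lambda)=4\pi\nu\kappa^{2\nu}\sum_{k\in\mathbb Z^2}\bigl(\kappa^2+\|\lambda+2\pi k\|^2\bigr)^{-(\nu+1)} .
\end{equation}
We use the following conditions.

\begin{itemize}
\item[(a)] $f$ is positive, continuous, even in each variable, and totally positive on $[0,\pi]^2$. The last condition means that $f(a,b)f(a',b')\ge f(a,b')f(a',b)$ whenever $a\le a'$ and $b\le b'$.
\item[(b)] $\gamma(h)=\int_{[0,1)}q^{\|h\|^2}d\mu(q)$ for a finite measure $\mu\neq0$, with $0^0=1$.
\item[(c$_\nu$)] $\gamma\ne0$ is a mixture of a nugget effect and of Mat\'ern covariances with smoothness at most $\nu$ and arbitrary ranges.
\end{itemize}

By Schoenberg (1938), (b) describes the isotropic covariances that are valid in every dimension and vanish at infinity, with a possible nugget effect. The integral above shows that (c$_\nu$) implies (b). Lemma 1 shows that (b) implies (a) if $\gamma$ is summable. Condition (c$_{1/2}$) holds whenever $\gamma$ is a completely monotone function of $\|h\|$ that vanishes at infinity, because $\gamma$ is then a mixture of exponential covariances. Examples are $\exp(-\|h\|^\theta)$ and $(1+\|h\|^\theta)^{-b}$ with $0<\theta\le1$ and $b>0$.

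Our first result is not asymptotic. It assumes nothing about the regressors and does not require $\gamma$ to be summable.

\begin{thm}
For every $\nu>0$ there is a constant $C=C(\nu)$ such that the following statements hold under {\rm(c$_\nu$)} for all $N\ge\lfloor\nu\rfloor+3$.
\begin{itemize}
\item[\rm(i)] $\Ls(x)\le C$ for every single regressor $x\ne0$.
\item[\rm(ii)] There is one Kronecker product $G$ such that $L(G,X)\le C\sqrt K$ for all $X$.
\item[\rm(iii)] For each $2\le p\le N$ there is a design $X$ with $p$ regressors such that $\Ls(X)\ge\sqrt K/C$.
\end{itemize}
\end{thm}

The proof shows that (i) remains true for the coefficient of $x$ if the model also contains row and column effects or a polynomial trend of degree $d$. In that case $C$ also depends on $d$, and we require $N\ge d+2$ as well.

To obtain exact constants we let $N\to\infty$. Call a sequence of designs $X_N$ \emph{admissible} if, for every fixed $k$, the sum of $x_t^2$ over the sites within distance $k$ of the boundary tends to zero uniformly over unit vectors $x$ in the column space of $X_N$. The Grenander-type conditions of Hirano (2012) imply this. Define
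\[
\Lambda_p=\sup\ \limsup_{N\to\infty}\Ls(X_N),
\qquad
V=\log\frac{f(0,0)f(\pi,\pi)}{f(0,\pi)f(\pi,0)},
\]
where the supremum is over admissible sequences with $p$ regressors.

\begin{thm}
Under {\rm(a)},
\[
\Lambda_p=\cosh^2(V/4)\qquad\text{for every }p\ge2 .
\]
Moreover, the separable spectral density
\[
g^*(\lambda)=\{f(\lambda_1,0)f(\lambda_1,\pi)\}^{1/2}\{f(0,\lambda_2)f(\pi,\lambda_2)\}^{1/2}
\]
satisfies $L(T(g^*),X)\le\cosh^2(V/4)$ for all $N$ and all $X$.
\end{thm}

For a summable covariance satisfying (b), the worst-case loss of the LSE tends to $\Lambda_{\rm LSE}=\cosh^2[\frac12\log\{f(0,0)/f(\pi,\pi)\}]$. Since $f$ is nonincreasing in each variable on $[0,\pi]^2$, we have $V\le\log\{f(0,0)/f(\pi,\pi)\}$. Therefore
\[
\Lambda_p\le\tfrac12\bigl(1+\sqrt{\Lambda_{\rm LSE}}\bigr).
\]

For one regressor a different quantity takes the place of $V$. For $z=(a,b)$ and $z'=(a',b')$ in $[0,\pi]^2$, write $z\preceq z'$ if $a\le a'$ and $b\ge b'$, and in that case put
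\[
J(z,z')=\log\frac{f(a,b')f(a',b)}{f(a,b)f(a',b')} .
\]
Under (a), $J$ is a nonnegative additive function of the rectangle with corners $z$ and $z'$, and its value on the whole square is $V$. For $c>0$, a \emph{$c$-chain of length $k\ge0$} is a sequence $z_0\preceq\cdots\preceq z_k$ with $J(z_{i-1},z_i)\ge c$ for each $i$. Let $w_c$ be the greatest length of a $c$-chain. The rectangles of a chain do not overlap, so $w_c\le V/c$.

\begin{thm}
Under {\rm(a)}, for every $c>0$,
\[
(1+w_c)\tanh^2(c/16)\le\Lambda_1\le(1+w_c)\cosh^2(c/2).
\]
In particular, $\Lambda_1$ equals $1+w_1$ up to absolute constant factors, and
\[
\Lambda_1\le1.3\{1+2\log(4\Lambda_2)\}.
\]
\end{thm}

For rough Mat\'ern fields, two simple candidates suffice. Put $g^{(1)}(\lambda)=f(\lambda_1,0)$ and $g^{(2)}(\lambda)=f(0,\lambda_2)$. Each of these working models has dependence along one coordinate and treats different lines as independent.

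\begin{thm}
{\rm(i)} Suppose that $\gamma$ is summable and satisfies {\rm(c$_{1/2}$)}. For every admissible sequence of single regressors,
\[
\limsup_{N\to\infty}\ \min_{j=1,2}L(T(g^{(j)}),x_N)\le2 .
\]
Under {\rm(c$_1$)} the same statement holds with $49/24$ in place of $2$.

{\rm(ii)} Let $\bar\Lambda(\nu)$ be the supremum of $\Lambda_1$ over all Mat\'ern covariances with smoothness $\nu$. Then
\[
\bar\Lambda(\nu)=2\quad(0<\nu\le\tfrac12),\qquad
2\le\bar\Lambda(\nu)\le\tfrac{49}{24}\quad(\tfrac12<\nu\le1).
\]
For $\nu\ge1$, the ratio $\bar\Lambda(\nu)/\sqrt\nu$ lies between two positive absolute constants.
\end{thm}

The choice between $g^{(1)}$ and $g^{(2)}$ depends on $x_N$ and $f$ but not on $y$. Dependence on the regressor is essential. By the equality case of \eqref{kant}, a fixed $G$ loses as much on its worst single regressor as on any larger design.

Every positive continuous spectral density on the circle is a uniform limit of autoregressive ones. The proofs therefore show that the upper bounds in Theorems 2--4 can be approached within the autoregressive class used by Hirano (2012). The lower bounds apply to all Kronecker products.

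Finally, the advantage of the PBE over the LSE in the worst case does not hold design by design.

\begin{thm}
Suppose that $\gamma$ is summable, satisfies {\rm(b)}, and is not of the form $\sigma^2q^{\|h\|^2}$ on $h\ne0$. Let $g$ be any positive, continuous, nonconstant separable spectral density with even factors. Then there are an admissible sequence of designs with two regressors and a linear combination of the coefficients for which the ratio of the variance of the PBE $\hat\beta(T(g))$ to that of the LSE has a limit greater than one.
\end{thm}

\section{Examples}

\textbf{The simulation models of Hirano (2012).} The two isotropic models have $(\nu,\kappa^2)=(2,8/9)$ and $(1,4/9)$. Summing \eqref{alias} at the corners gives the rounded values in Table 1.

\begin{table}[h]
\centering
\caption{Limiting worst-case losses for two Mat\'ern models.}
\begin{tabular}{c|ccc|cc}\hline
$\nu$&$f(0,0)$&$f(\pi,0)$&$f(\pi,\pi)$&$\Lambda_{\rm LSE}$&$\Lambda_p\ (p\ge2)$\\\hline
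2&28.28&0.0326&0.00924&765&4.4\\
1&28.30&0.120&0.0623&114&3.3\\\hline
\end{tabular}
\end{table}

For these models and $N=60$, the losses of the PBE reported in that paper are below $1.12$. The proof of Theorem 2 shows that, for the two regressors
\[
x_{t,1}=\{f(0,0)/f(\pi,\pi)\}^{1/4}+(-1)^{t_2},\qquad x_{t,2}=(-1)^{t_1}x_{t,1},
\]
no separable working covariance has a limiting loss below the last column.

\medskip
\noindent\textbf{Infill sampling.} Suppose that a fixed Mat\'ern field is sampled on an $N\times N$ grid in the unit square. Then $\kappa$ is proportional to $1/N$. The extreme eigenvalues of $\Sigma$ have orders $N^2$ and $N^{-2\nu}$. By \eqref{kant} and Theorem 1, the worst-case loss has order $N^{2\nu+2}$ for the LSE, order $N^{\nu+1}$ for the best separable PBE with two regressors, and order 1 with one regressor.

\medskip
\noindent\textbf{The logarithm in Theorem 3 is needed.} Let $\theta(a)=\sum_nq^{n^2}e^{ina}$ with $0<q<1$, and let $f(\lambda)=\theta(\lambda_1)\theta(\lambda_2)+\theta(0)\theta(\pi)$. This is a Gaussian covariance with a nugget effect. The curve $\theta(a)\theta(b)=\theta(0)\theta(\pi)$ runs from $(0,\pi)$ to $(\pi,0)$ and is totally ordered by $\preceq$. Two of its points whose values of $\log\theta(a)$ differ by $\delta$ have $J=2\log\cosh(\delta/2)\le\delta$. Steps of size $\delta=3$ therefore give $w_1\ge\lfloor V/3\rfloor$. As $q\to1$ we have $V\to\infty$, and $\Lambda_1$ is of exact order $\log\Lambda_2$.

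\medskip
\noindent\textbf{A sum in place of a product.} The large losses for $p\ge2$ come from using a single Kronecker product. Suppose that $\gamma$ is summable and satisfies (c$_{1/2}$), and take $G^{-1}=T(g^{(1)})^{-1}+T(g^{(2)})^{-1}$. By Lemma 2(i), on admissible designs this is asymptotically equivalent to using $T(g)$ with $1/g=1/g^{(1)}+1/g^{(2)}$. Lemma 1 gives $2^{-1/2}\le f/g\le2$. By \eqref{kant}, the limiting loss is below $1.3$ for every $p$ and every range.

\section{Conclusion and future studies}

The cost of a separable approximation depends on the number of regressors. For Mat\'ern errors, a single coefficient can always be estimated with bounded loss. Two coefficients that share one working covariance can force a loss of order $\sqrt K$. Experiments with one regressor are therefore not a reliable guide to multiple regression.

Our working covariances are nonrandom and may depend on the true covariance. We have not analysed the effect of estimating them from the same data. The best constants in Theorem 1, the exact value of $\bar\Lambda(\nu)$ for $\nu>1/2$, and the case of three or more Kronecker factors remain open.

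\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A: Technical Lemmas}

\begin{lem}
{\rm(i)} Under {\rm(b)}, $f$ is nonincreasing in each variable on $[0,\pi]^2$. If $\gamma$ is also summable, then {\rm(a)} holds.

{\rm(ii)} Under {\rm(c$_\nu$)}, put $\alpha=\nu+1$ and $\varphi(a)=f(a,0)$. On $(0,\pi]$, $\varphi$ is finite, positive and nonincreasing, and $a^{2\alpha}\varphi(a)$ is nondecreasing. Moreover,
\begin{equation}\label{edge}
\Bigl(\frac{a^2}{a^2+b^2}\Bigr)^{\alpha}\varphi(a)\le f(a,b)\le\varphi(a),\qquad 0<a\le\pi,\ 0\le b\le\pi .
\end{equation}
\end{lem}

\begin{proof}
(i) We have $f(a,b)=\int\theta_q(a)\theta_q(b)\,d\mu(q)$, where, by the Jacobi triple product,
\[
\theta_q(a)=\sum_nq^{n^2}e^{ina}=\prod_{n\ge1}(1-q^{2n})(1+2q^{2n-1}\cos a+q^{4n-2})>0 .
\]
Let $0\le a\le a'\le\pi$ and $x=q^{2n-1}$. The $n$th factor of $\theta_q(a)/\theta_q(a')$ is
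\[
1+\frac{2(\cos a-\cos a')}{x^{-1}+x+2\cos a'} .
\]
It is at least one and is nondecreasing in $q$. The first property shows that $f$ is nonincreasing. The second shows that, for $a\le a'$ and $b\le b'$, the two brackets in the composition formula (Karlin 1968)
\begin{align}\label{comp}
&f(a,b)f(a',b')-f(a,b')f(a',b)\\
&=\frac12\iint[\theta_q(a)\theta_r(a')-\theta_r(a)\theta_q(a')][\theta_q(b)\theta_r(b')-\theta_r(b)\theta_q(b')]\,d\mu(q)d\mu(r)\nonumber
\end{align}
have the same sign. Summability gives continuity, so (a) holds.

(ii) Part (i) gives the monotonicity of $\varphi$ and the upper bound in \eqref{edge}. The other inequalities are linear in $f$, hold for a constant $f$, and become weaker as $\alpha$ increases. It is thus enough to prove them for \eqref{alias}.

Put $B=\kappa^2+(a+2\pi k_1)^2+4\pi^2k_2^2\ge a^2$. The terms of the sum for $f(a,b)$ with indices $(k_1,\pm k_2)$ are $(B+b^2\pm4\pi k_2b)^{-\alpha}$. By convexity their average is at least
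\[
(B+b^2)^{-\alpha}\ge\{a^2/(a^2+b^2)\}^{\alpha}B^{-\alpha}.
\]
Summation proves \eqref{edge}. For $0<a\le a'\le\pi$ and every integer $k$, we have $|a+2\pi k|\ge(a/a')|a'+2\pi k|$. Hence $\varphi(a)\le(a'/a)^{2\alpha}\varphi(a')$ term by term. For a mixture, $\varphi$ is finite by these inequalities and the integrability of $f$.
\end{proof}

For $a\in[0,\pi]$, let $e(a)$ be the vector $(\cos at)_{t=1}^N$ scaled to unit length. For $z=(a,b)$, put $e_z=e(a)\otimes e(b)$. Also put $\psi(r)=2r-r^2$.

\begin{lem}
Let $f,g,g_1,\ldots,g_k$ be positive continuous functions on $[-\pi,\pi]^2$ that are even in each variable. Let $x=x_N$ be an admissible sequence of unit vectors.

{\rm(i)} $\|T(g)^{-1}x-T(1/g)x\|\to0$, and
\[
x'T(g)^{-1}\Sigma T(g)^{-1}x=x'T(f/g^2)x+o(1).
\]

{\rm(ii)} If $\sum_{j=1}^k\psi(f/g_j)\ge\varepsilon>0$ everywhere, then
\[
\limsup_{N\to\infty}\min_jL(T(g_j),x)\le k/\varepsilon .
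\]

{\rm(iii)} Let $Z\subset[0,\pi]^2$ be finite. The vectors $e_z$, $z\in Z$, are asymptotically orthonormal, and $\|T(g)^{\pm1}e_z-g(z)^{\pm1}e_z\|\to0$. With an $o(1)$ term that does not depend on the vector $w$,
\begin{equation}\label{bessel}
w'\Sigma w\ge(1-o(1))\sum_{z\in Z}f(z)(w'e_z)^2 .
\end{equation}
\end{lem}

\begin{proof}
(i) The matrix $T(\phi)$ extends a vector by zero, convolves it with the Fourier coefficients of $\phi$, and restricts the result to the square. If $\phi$ is a trigonometric polynomial, the part discarded in the last step depends only on entries of $x$ near the boundary, so its norm tends to zero. Convolution has norm $\sup|\phi|$. By uniform approximation the same conclusion holds for continuous periodic $\phi$. Hence
\[
\|T(\phi_1)T(\phi_2)x-T(\phi_1\phi_2)x\|\to0
\]
for all such $\phi_1$ and $\phi_2$. Since $\|T(g)^{-1}\|\le1/\min g$, the pair $(g,1/g)$ gives the first claim. The pairs $(f,1/g)$ and $(1/g,f/g)$ then give the second.

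(ii) Write $G_j=T(g_j)$. The inequality $u^2/v\ge2u-v$ and part (i) give
\[
\frac{x'\Sigma^{-1}x}{L(G_j,x)}=\frac{(x'G_j^{-1}x)^2}{x'G_j^{-1}\Sigma G_j^{-1}x}\ge x'T\bigl(\psi(f/g_j)/f\bigr)x-o(1).
\]
The sum over $j$ is at least $\varepsilon x'T(1/f)x-o(1)=\varepsilon x'\Sigma^{-1}x-o(1)$. Since $x'\Sigma^{-1}x\ge1/\max f$, the claim follows.

(iii) Asymptotic orthogonality is elementary. The entries of $e_z$ are $O(1/N)$. If $g$ is a trigonometric polynomial that is even in each variable, then $T(g)e_z$ and $g(z)e_z$ agree outside $O(N)$ boundary sites. Uniform approximation gives the statement for $T(g)$, and multiplying by $T(g)^{-1}$ gives it for the inverse.

Let $E$ have the columns $e_z$. Then $E'\Sigma^{-1}E\to\operatorname{diag}(1/f(z))$. Bessel's inequality gives $w'\Sigma w\ge w'E(E'\Sigma^{-1}E)^{-1}E'w$, which proves \eqref{bessel}.
\end{proof}

The first part of the next lemma is the upper bound in the formula of Rivlin and Sibner (1965). We include a proof because we also need the discrete case.

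\begin{lem}
Let $S$ be a totally ordered set whose least and greatest elements are denoted by $0$ and $1$. Let $F$ be positive and totally positive on $S^2$. Write $F_{ij}=F(i,j)$ and $V=\log\{F_{00}F_{11}/(F_{01}F_{10})\}$.

{\rm(i)} If $F^*(a,b)=\{F(a,0)F(a,1)F(0,b)F(1,b)\}^{1/2}$, then
\[
\sup(F/F^*)\le e^{V/2}\inf(F/F^*).
\]

{\rm(ii)} Put $\eta_j=(F_{0j}F_{1j})^{1/4}$ for $j=0,1$. If $\eta_0v_0+\eta_1v_1=1$, then
\[
\max_{i=0,1}\Bigl(\sum_{j=0}^1F_{ij}v_j^2\Bigr)\Bigl(\sum_{j=0}^1\frac{\eta_j^2}{F_{ij}}\Bigr)\ge\cosh^2(V/4).
\]
\end{lem}

\begin{proof}
(i) Let $H(a,b)=\log[F(a,b)F_{00}/\{F(a,0)F(0,b)\}]$, and put $H_1=H(a,1)$ and $H_2=H(1,b)$. The point $(a,b)$ divides $S^2$ into four rectangles. Total positivity on each of them gives
\[
\max(0,H_1+H_2-V)\le H\le\min(H_1,H_2).
\]
Averaging the two lower bounds and the two upper bounds, we get $-V/2\le H-(H_1+H_2)/2\le0$. The middle expression differs from $\log(F/F^*)$ by a constant.

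(ii) Put $y_j=\eta_jv_j$ and $R=e^{V/2}$. The two products are $y_0^2(1+R)+y_1^2(1+R^{-1})$ and $y_0^2(1+R^{-1})+y_1^2(1+R)$. Since $y_0^2+y_1^2\ge1/2$, their average is at least $(2+R+R^{-1})/4=\cosh^2(V/4)$.
\end{proof}

\begin{lem}
Under {\rm(a)}, for each $c>0$ there are $1+w_c$ continuous separable functions $g_k\ge f$, even in each variable, such that $\min_kg_k\le e^cf$ everywhere.
\end{lem}

\begin{proof}
Let $H(z)$ be the greatest length of a $c$-chain ending at $z$. Suppose that $z\preceq z'$. Replacing the last point of a chain by $z'$ shows that $H(z')\ge H(z)$. If $J(z,z')\ge c$, appending $z'$ shows that $H(z')>H(z)$.

The sets $\{H=k\}$, $0\le k\le w_c$, cover $[0,\pi]^2$. It suffices to construct, for each nonempty one $B$, a continuous separable $g\ge f$ with $g\le e^cf$ on $B$. If $z\preceq z'$ both belong to $B$, then $J(z,z')<c$. The other two corners of their rectangle lie between them in the order $\preceq$, so these corners also belong to $B$.

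Put $\ell=\log f$. We claim that, for any $n$ points $(a_i,b_i)\in B$ and any permutation $\sigma$,
\begin{equation}\label{cycle}
\sum_i\ell(a_i,b_{\sigma(i)})\le\sum_i\ell(a_i,b_i)+nc .
\end{equation}
Number the points so that the $a_i$ are nondecreasing. Sort the $b_i$ by exchanging the smallest into the first position, the next smallest into the second, and so on. Each exchange replaces two points $z\preceq z'$ by the other two corners of their rectangle, and raises the sum of $\ell$ by $J(z,z')\ge0$. If we start from the original pairing, all points stay in $B$. There are fewer than $n$ exchanges, so the sum rises by less than $nc$. If we start from the pairing $\sigma$, we reach the same sorted pairing and the sum does not fall. This proves \eqref{cycle}.

Fix $(a_0,b_0)\in B$ and define
\[
u(a)=\sup\sum_{i=0}^n\{\ell(a_{i+1},b_i)-\ell(a_i,b_i)-c\},\qquad a_{n+1}=a,
\]
where the supremum is over $n\ge0$ and $(a_1,b_1),\ldots,(a_n,b_n)\in B$. By \eqref{cycle}, $u(a_0)\le0$. Each sum depends on $a$ only through $\ell(a,b_n)$, and $\ell$ is uniformly continuous. Hence $u$ is finite and continuous. Appending a point $(a,b)\in B$ to the sequence gives
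\[
u(a')\ge u(a)+\ell(a',b)-\ell(a,b)-c\qquad\text{for all }a' .
\]
The continuous function $v(b)=\max_{a'}\{\ell(a',b)-u(a')\}$ therefore satisfies $u(a)+v(b)\ge\ell(a,b)$ everywhere and $u(a)+v(b)\le\ell(a,b)+c$ on $B$. Take $g(\lambda)=\exp\{u(|\lambda_1|)+v(|\lambda_2|)\}$.
\end{proof}

The last lemma is one-dimensional. It provides a single basis that diagonalizes a family of covariance matrices at all scales, up to constants and including the boundary effects.

Fix integers $N>m\ge1$. Let $\nabla$ be the forward difference operator and let $D$ be the $(N-m)\times N$ matrix of $m$th differences. Choose an orthonormal basis $\zeta_0,\ldots,\zeta_{N-1}$ of $\mathbb R^N$ as follows. For $k<m$, $\zeta_k$ is the orthonormal polynomial of degree $k$ on $\{1,\ldots,N\}$. These vectors span the kernel of $D$. For $i\ge m$, $\zeta_i$ is an eigenvector of $D'D$ with eigenvalue $\omega_i^{2m}$, where $0<\omega_m\le\cdots\le\omega_{N-1}\le2$.

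Put $\omega_i=1/N$ and $n_i=2i+1$ for $i<m$, and put $n_i=2m$ for $i\ge m$. For $0<s\le\pi$, define
\[
h_s(i)=\min(1,s/\omega_i)^{n_i},\qquad k_s(a)=\bigl(1+s^{-2m}|1-e^{ia}|^{2m}\bigr)^{-1}.
\]
Let $R_s$ be the $N\times N$ matrix with entries $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{i(t-u)a}k_s(a)\,da$. The symbol $\asymp$ denotes inequalities in both directions up to positive constants. Note that $k_s(a)\asymp\min(1,s/|a|)^{2m}$ for $|a|\le\pi$.

\begin{lem}
We have $\omega_m\ge1/N$. With constants depending only on $m$,
\[
R_s\asymp\sum_{i=0}^{N-1}h_s(i)\zeta_i\zeta_i' .
\]
\end{lem}

\begin{proof}
Below, $C$ depends only on $m$. We begin with two facts about polynomials. Let $W$ be a set of $l\ge m$ consecutive integers, and let $\|\cdot\|_W$ be the Euclidean norm on $W$.

First, suppose that $W\subset\{1,\ldots,N\}$. Let $P$ be the polynomial of degree less than $m$ that agrees with $x\in\mathbb R^N$ at the last $m$ points of $W$. On $W$, $x-P$ is recovered from its $m$th differences by $m$ summations, each of norm at most $l$. Thus
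\begin{equation}\label{poin}
\|x-P\|_W\le l^m\|Dx\| .
\end{equation}
Taking $l=N$ shows that $\|x\|\le N^m\|Dx\|$ if $x$ is orthogonal to $\zeta_0,\ldots,\zeta_{m-1}$. Hence $\omega_m\ge1/N$.

Second, let $P$ have degree at most $k<m$, and let $M\ge l$ and $t_0\in W$. Put $\chi(t)=\chi_0((t-t_0)/M)$, where $\chi_0$ is a fixed smooth function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Then, in $\ell^2(\mathbb Z)$,
\begin{equation}\label{cut}
\|\chi P\|^2+M^{2m}\|\nabla^m(\chi P)\|^2\le C(M/l)^{2k+1}\|P\|_W^2 .
\end{equation}
To see this, rescale $W$ to the unit interval. On polynomials of degree less than $m$, $l^{-1/2}\|\cdot\|_W$ is a norm for each $l\ge m$, and it converges to the $L^2$ norm as $l\to\infty$. These norms are therefore uniformly equivalent. It follows that the coefficients of $P$ in powers of $(t-t_0)/l$ are bounded by $Cl^{-1/2}\|P\|_W$. Consequently,
\[
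\sup|(\chi P)^{(j)}|\le Cl^{-1/2}\|P\|_W(M/l)^kM^{-j},\qquad0\le j\le m .
\]
An $m$th difference is bounded by the supremum of the $m$th derivative. Summing over $O(M)$ sites gives \eqref{cut}.

The variational formula for the inverse of a compression of a positive operator gives
\[
\mathcal E(x):=x'R_s^{-1}x=\min\bigl\{\|\tilde x\|^2+s^{-2m}\|\nabla^m\tilde x\|^2\bigr\},
\]
where $\tilde x\in\ell^2(\mathbb Z)$ ranges over the extensions of $x$. Write $x=\sum_{k<m}c_k\zeta_k+x^\perp$, with $x^\perp$ orthogonal to these $\zeta_k$. The lemma is equivalent to
\begin{equation}\label{energy}
\mathcal E(x)\asymp\sum_{k<m}\max\{1,(sN)^{-1}\}^{2k+1}c_k^2+\|x^\perp\|^2+s^{-2m}\|Dx\|^2 .
\end{equation}

\emph{Lower bound.} Clearly $\mathcal E(x)\ge\|x\|^2+s^{-2m}\|Dx\|^2$. Since $\zeta_k$ is orthogonal to polynomials of lower degree, Taylor's formula gives $|\sum_t\zeta_k(t)e^{ita}|\le N^{1/2}(N|a|)^k$. For $k<m$ it follows that
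\[
\zeta_k'R_s\zeta_k\le CN^{2k+1}\int_{\mathbb R}|a|^{2k}\min(1,s/|a|)^{2m}\,da\le C(sN)^{2k+1}.
\]
The Cauchy--Schwarz inequality $c_k^2\le(\zeta_k'R_s\zeta_k)\mathcal E(x)$ bounds the remaining terms of \eqref{energy}.

\emph{Upper bound.} Since $\mathcal E^{1/2}$ is a norm, we may treat the $m+1$ components of $x$ separately. For $\zeta_k$, apply \eqref{cut} with $l=N$ and $M=\max(N,1/s)$. This gives $\mathcal E(\zeta_k)\le C(M/N)^{2k+1}$, as required.

Now let $x=x^\perp$ and $l=\min\{N,\max(m,\lceil1/s\rceil)\}$. Let $W$ consist of the last $l$ sites and take $P$ as in \eqref{poin}. Extend $x$ to $t>N$ by $\chi P$, with $M=l$. The extension equals $\chi P$ on $t>N-m$, so each new $m$th difference is an $m$th difference of $\chi P$. Do the same at the left end. By \eqref{poin} and \eqref{cut},
\[
\mathcal E(x)\le\|x\|^2+s^{-2m}\|Dx\|^2+C\{1+(sl)^{-2m}\}\bigl(\|x\|^2+l^{2m}\|Dx\|^2\bigr).
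\]
If $sN\ge1$, then $1\le sl\le C$. If $sN<1$, then $l=N$ and we use $\|x\|\le N^m\|Dx\|$. In both cases $\mathcal E(x)\le C(\|x\|^2+s^{-2m}\|Dx\|^2)$. This proves \eqref{energy}.
\end{proof}

\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix B: Proofs of Theorems 1--5}

All lower bounds use product designs. Suppose that $X=U\otimes\eta$, where $U$ is $N\times p$ with columns $U_i$ and $\eta\in\mathbb R^N$. The mixed product rule shows that, for every $A$ and $B$, the $i$th coordinate of $\hat\beta(A\otimes B)$ has the form
\begin{equation}\label{rankone}
(u\otimes v)'y,\qquad u'U_i=1,\quad v'\eta=1 .
\end{equation}

\begin{proof}[Proof of Theorem 1]
Let $\alpha=\nu+1$ and $m=\lfloor\nu\rfloor+2>\alpha$. Constants depend only on $\nu$.

\emph{Reduction to a diagonal model.} Let $s$ range over $\{\pi2^{-j}:j\ge0\}$. Put $\tau_\pi=\varphi(\pi)$, and put $\tau_s=\varphi(s)-\varphi(2s)\ge0$ for $s<\pi$. For $0<a\le\pi$, telescoping and Lemma 1 give
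\[
4^{-\alpha}\varphi(a)\le\sum_{s\ge a}\tau_s\le\varphi(a).
\]
For $s<a$ we have $\tau_s\le(a/s)^{2\alpha}\varphi(a)$. Since $m>\alpha$, it follows that
\begin{equation}\label{dyadic}
\sum_{s\ge a}\tau_s\asymp\sum_s\tau_s\min(1,s/a)^{2m}\asymp\varphi(a).
\end{equation}
By \eqref{edge}, symmetry and \eqref{dyadic},
\[
f(\lambda)\asymp\varphi(\max_i|\lambda_i|)\asymp\sum_s\tau_sk_s(\lambda_1)k_s(\lambda_2),\qquad\lambda\ne0 .
\]
Thus $\Sigma\asymp\sum_s\tau_sR_s\otimes R_s$. By Lemma 5, $\Sigma\asymp\Sigma_0$, where $\Sigma_0$ has eigenvectors $\zeta_i\otimes\zeta_j$ and eigenvalues
\[
\Phi(i,j)=\sum_s\tau_sh_s(i)h_s(j).
\]
By the comparison principle we may take $\Sigma_0$ as the true covariance.

The sequences $\omega_i$ and $n_i$ are nondecreasing. Hence $h_s(i)$ is nonincreasing in $i$, and $\Phi$ is nonincreasing in each index. For $i<i'$, the derivative of $\log\{h_s(i')/h_s(i)\}$ with respect to $\log s$ is $n_{i'}1(s<\omega_{i'})-n_i1(s<\omega_i)\ge0$. The identity \eqref{comp}, with $h_s$ in place of $\theta_q$, then shows that $\Phi$ is totally positive. Finally, \eqref{dyadic} gives, for $i\ge m$,
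\begin{equation}\label{Phi}
\Phi(i,j)\le C\varphi(\omega_i)\ \text{ for all }j,\qquad \Phi(i,j)\ge\varphi(\omega_i)/C\ \text{ for }j\le i .
\end{equation}

\emph{Part} (i). Put $Q_0=\sum_{i\ge m}\varphi(\omega_i)^{-1}\zeta_i\zeta_i'$. Consider the $m^2+2$ Kronecker products
\[
Q_0\otimes I,\qquad I\otimes Q_0,\qquad \Phi(i,j)^{-1}\zeta_i\zeta_i'\otimes\zeta_j\zeta_j'\quad(i,j<m).
\]
They are diagonal in the basis $\zeta_i\otimes\zeta_j$. By \eqref{Phi}, each is at most $C\Sigma_0^{-1}$, and their sum is at least $\Sigma_0^{-1}/C$. Given $x$, one of them, say $Q$, therefore satisfies $x'Qx\ge x'\Sigma_0^{-1}x/\{C(m^2+2)\}$. Since $Q\Sigma_0Q\le CQ$,
\[
\frac{x'Q\Sigma_0Qx}{(x'Qx)^2}\le\frac C{x'Qx}\le\frac{C^2(m^2+2)}{x'\Sigma_0^{-1}x}.
\]
Add $\varepsilon I$ to both factors of $Q$ and use the result as $G^{-1}$. The variance of $\hat\beta(G)$ tends to the left side as $\varepsilon\to0$. This proves (i).

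For the extension stated after the theorem, take $m=\max(\lfloor\nu\rfloor+2,d+1)$. The space of row effects, column effects and polynomial trends is then spanned by some of the vectors $\zeta_i\otimes\zeta_j$. It is invariant under $\Sigma_0$ and under all the matrices $G$ just used. The estimators of the coefficient of $x$ thus coincide with those for the single regressor obtained by projecting $x$ off this space, and the same bound applies.

\emph{Parts} (ii) \emph{and} (iii). Let $n=N-1\ge m$, and apply Lemma 3 to $\Phi$ on $\{0,\ldots,n\}^2$. Denote its logarithmic corner ratio by $V_N$. By \eqref{Phi}, $\Phi(0,n)=\Phi(n,0)\asymp\Phi(n,n)$. Hence
\[
e^{V_N}\asymp\Phi(0,0)/\Phi(n,n)\asymp K,\qquad\cosh^2(V_N/4)\asymp\sqrt K .
\]
The matrix with eigenvectors $\zeta_i\otimes\zeta_j$ and eigenvalues $\Phi^*(i,j)$ is a Kronecker product. Lemma 3(i) and \eqref{kant} give (ii).

For (iii), let $U$ consist of $\zeta_0$, $\zeta_n$ and any $p-2$ other basis vectors. Let $\eta=\eta_0\zeta_0+\eta_1\zeta_n$, with the corner values $F_{ij}$ and the numbers $\eta_j$ of Lemma 3. For the first two coefficients, indexed by $i=0,1$, the GLSE has variance $(\sum_j\eta_j^2/F_{ij})^{-1}$. By \eqref{rankone}, any separable PBE has variance at least $\sum_jF_{ij}v_j^2$, where $v_0=v'\zeta_0$ and $v_1=v'\zeta_n$. The vector $v=B^{-1}\eta/(\eta'B^{-1}\eta)$ is the same for both coefficients. Lemma 3(ii) gives $\Ls(X)\ge\cosh^2(V_N/4)$ under $\Sigma_0$.
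\end{proof}

\begin{proof}[Proof of Theorem 2]
Lemma 3(i) and \eqref{kant} give $L(T(g^*),X)\le\cosh^2(V/4)$.

For the lower bound, put $a_0=0$ and $a_1=\pi$, and choose distinct $a_2,\ldots,a_{p-1}\in(0,\pi)$. Let $F_{ij}=f(a_i,a_j)$, and take
\[
U=(e(a_0),\ldots,e(a_{p-1})),\qquad\eta=\eta_0e(0)+\eta_1e(\pi),
\]
with $\eta_j$ as in Lemma 3(ii). The columns of $X=U\otimes\eta$ are asymptotically orthogonal and have entries $O(1/N)$, so the design is admissible.

By Lemma 2(iii), $X'\Sigma^{-1}X$ tends to the diagonal matrix with entries $\sum_{j=0}^1\eta_j^2/F_{ij}$. By \eqref{rankone} and \eqref{bessel}, the $i$th coordinate of the PBE has variance at least
\[
(1-o(1))\sum_{j=0}^1F_{ij}\{v'e(a_j)\}^2,
\]
uniformly in $A$ and $B$. Again $v$ does not depend on $i$. Lemma 3(ii) gives $\liminf_N\Ls(X)\ge\cosh^2(V/4)$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
\emph{Upper bound.} Multiply the functions $g_k$ of Lemma 4 by $(1+e^{-c})/2$. Then $0<f/g_k<2$, so that $\psi(f/g_k)\ge0$ everywhere. At each frequency, some $k$ satisfies $|1-f/g_k|\le\tanh(c/2)$. Since $\psi(r)=1-(1-r)^2$,
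\[
\sum_k\psi(f/g_k)\ge\cosh^{-2}(c/2).
\]
Lemma 2(ii) gives the upper bound. The last inequality of the theorem follows by taking $c=1$, because $w_1\le V\le2\log(4\Lambda_2)$ and $\cosh^2(1/2)<1.3$.

\emph{Lower bound.} Let $z_i=(a_i,b_i)$, $0\le i\le w_c$, be a longest $c$-chain. The $a_i$ increase strictly and the $b_i$ decrease strictly. Choose positive numbers $\xi_i$ and $\eta_i$ so that $M_{ij}=f(a_i,b_j)/(\xi_i^2\eta_j^2)$ satisfies
\[
M_{ii}=1,\qquad M_{i-1,i}=M_{i,i-1}.
\]
This is possible because the first condition fixes the products $\xi_i\eta_i$, and the second determines the ratios $\xi_i/\eta_i$ recursively. Then $M_{i-1,i}^2=\exp J(z_{i-1},z_i)\ge e^c$. Total positivity gives $M_{ik}\ge M_{ij}M_{jk}$ whenever $j$ lies between $i$ and $k$. Hence
\begin{equation}\label{growth}
M_{ij}\ge e^{c|i-j|/2}.
\end{equation}

Take the admissible regressor $x=\{\sum_i\xi_ie(a_i)\}\otimes\{\sum_j\eta_je(b_j)\}$. By Lemma 2(iii),
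\begin{equation}\label{info}
x'\Sigma^{-1}x\to\sum_{i,j}M_{ij}^{-1}\ge1+w_c .
\end{equation}
For the weights in \eqref{rankone}, put $u_i=\xi_iu'e(a_i)$ and $v_j=\eta_jv'e(b_j)$, so that $\sum_iu_i=\sum_jv_j=1$. Put $Y_{ij}=M_{ij}u_i^2v_j^2$. By \eqref{bessel}, the variance of the PBE is at least $(1-o(1))\sum_{i,j}Y_{ij}$, uniformly in $A$ and $B$. By \eqref{growth},
\[
1\le\sum_{i,j,k,l}|u_iu_kv_jv_l|
\le\sum_{i,j,k,l}(Y_{ij}Y_{kj}Y_{kl}Y_{il})^{1/4}e^{-c(|i-j|+|k-j|+|k-l|+|i-l|)/8}.
\]
Replace the geometric mean by the arithmetic mean. The exponential factor is invariant under $i\leftrightarrow k$ and under $j\leftrightarrow l$, so the four resulting sums are equal. Therefore
\[
1\le\sum_{i,j}Y_{ij}\sum_{k,l}e^{-c(|k-j|+|i-l|)/8}\le\coth^2(c/16)\sum_{i,j}Y_{ij}.
\]
Together with \eqref{info}, this proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem 4]
(i) Let $r_j=f/g^{(j)}$. For $\lambda\ne0$, put $p_j=\lambda_j^2/\|\lambda\|^2$. Then $p_1+p_2=1$, and \eqref{edge} gives $p_j^\alpha\le r_j\le1$. At $\lambda=0$ we have $r_1=r_2=1$.

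Suppose that $\alpha=3/2$, and put $z=(p_1p_2)^{1/2}\le1/2$. Since $\psi$ is increasing on $[0,1]$,
\[
\psi(r_1)+\psi(r_2)\ge2(p_1^{3/2}+p_2^{3/2})-(p_1^3+p_2^3)=2\sqrt{1-3z^2+2z^3}-(1-3z^2).
\]
The right side is at least one if and only if $8z^3\ge9z^4$, which holds. Lemma 2(ii) gives the bound 2.

Suppose that $\alpha=2$. Multiplying $g^{(j)}$ by $7/8$ does not change the estimators, so it suffices to prove that
\[
\psi(8r_1/7)+\psi(8r_2/7)\ge48/49 .
\]
By concavity we need only check $r_j\in\{p_j^2,1\}$. If some $r_j=1$, its term equals $48/49$ and the other is nonnegative. Otherwise, with $y=p_1p_2\in[0,1/4]$, the sum is
\[
\tfrac{16}7(1-2y)-\tfrac{64}{49}(1-4y+2y^2).
\]
This is concave in $y$ and equals $48/49$ at both endpoints.

(ii) Fix $\nu$ and let $\kappa\to0$. The sum in \eqref{alias} diverges at the origin and has finite positive limits at the other three corners. Hence $V\to\infty$. The points $(0,\pi)$ and $(\pi,0)$ form a $V$-chain, so Theorem 3 gives $\Lambda_1\ge2\tanh^2(V/16)\to2$. Together with (i), this settles the case $\nu\le1$.

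Now let $\alpha=\nu+1\ge2$. All constants below are absolute. Drop the factor in front of the sum in \eqref{alias}, and let $f_0(\lambda)=(\kappa^2+\|\lambda\|^2)^{-\alpha}$.

Suppose first that $\kappa^2>\alpha$. Map each $k\ne0$ to the pair of odd integers $n$ with $n_i=2k_i-\operatorname{sgn}k_i$ if $k_i\ne0$, and $n_i=1$ otherwise. This map is at most three-to-one, and $\|n\|\le2\|k\|$. Thus the terms of $f(0,0)$ with $k\ne0$ sum to at most $3f(\pi,\pi)$. Also $f_0(0,0)\le e^{2\pi^2}f_0(\pi,\pi)$. Hence $\max f/\min f$ is bounded, and by \eqref{kant} so is $\Lambda_1$.

Suppose next that $\kappa^2\le\alpha$. Put $d(k)=\sum_i|k_i|(|k_i|-1)$. On $[0,\pi]^2$ we have $\|\lambda+2\pi k\|^2-\|\lambda\|^2\ge4\pi^2d(k)$. By Bernoulli's inequality, the $k$th term of $f/f_0$ is at most
\[
\Bigl(1+\frac{4\pi^2d(k)}{\alpha+2\pi^2}\Bigr)^{-\alpha}\le(1+d(k))^{-2},
\]
which is summable over $\mathbb Z^2$. So $f\asymp f_0$, and by the comparison principle we may replace $f$ by $f_0$.

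For $z=(a,b)$, put $u=\kappa^2/2+a^2$, $v=\kappa^2/2+b^2$ and $\vartheta=\arctan\sqrt{u/v}\in(0,\pi/2)$. If $z\preceq z'$, then $\vartheta\le\vartheta'$ and
\[
0\le J(z,z')=\alpha\log\frac{(u+v)(u'+v')}{(u+v')(u'+v)}\le-2\alpha\log\cos(\vartheta'-\vartheta).
\]
The first inequality holds because $(u'-u)(v-v')\ge0$, and it shows that $f_0$ satisfies (a). The second is the Cauchy--Schwarz inequality $(u+v')(u'+v)\ge(\sqrt{uu'}+\sqrt{vv'})^2$, with equality if $uv=u'v'$.

Put $\delta=\arccos e^{-1/(2\alpha)}\asymp\alpha^{-1/2}$. Each step of a 1-chain increases $\vartheta$ by at least $\delta$, so $w_1\le\pi/(2\delta)$. For $\kappa=1/3$, the arc $uv=1$, $\pi^{-2}\le u\le\pi^2$, lies in $[0,\pi]^2$, and $\vartheta$ increases by more than one along it. In that case $w_1\ge\lfloor1/\delta\rfloor$. Theorem 3 now gives $\bar\Lambda(\nu)\asymp\sqrt\alpha\asymp\sqrt\nu$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
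Suppose that no such design exists. Take three distinct points $z_1,z_2,z_3\in[0,\pi]^2$, and put $F=\operatorname{diag}(f(z_i))$ and $\Gamma=\operatorname{diag}(g(z_i))$. Let the two columns of $Y$ span the orthogonal complement of $\mathbf 1=(1,1,1)'$, and take $X=(e_{z_1},e_{z_2},e_{z_3})Y$. By Lemma 2(iii), the limiting covariance matrices of the estimators are those of a model with three observations $y$, design $Y$ and true covariance $F$. The working covariance is $\Gamma$ for the PBE and $I$ for the LSE.

In this model the fitted vector for a working covariance $G$ is $y-G\mathbf1(\mathbf1'y)/(\mathbf1'G\mathbf1)$. It differs from the fit of the GLSE by $-d_G\mathbf1'y$, where
\[
d_G=\frac{G\mathbf1}{\mathbf1'G\mathbf1}-\frac{F\mathbf1}{\mathbf1'F\mathbf1}.
\]
The fit of the GLSE is uncorrelated with $\mathbf1'y$, so the excess covariance is $(\mathbf1'F\mathbf1)d_Gd_G'$. Our supposition gives $d_\Gamma d_\Gamma'\le d_Id_I'$. Thus $d_\Gamma$ is a multiple of $d_I$, and $\Gamma\mathbf1$ lies in the span of $\mathbf1$ and $F\mathbf1$.

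Hence $g$ is an affine function of $f$ on any three points. Since $g$ is nonconstant, so is $f$. Fixing two points at which $f$ takes different values shows that $g=af+b$ everywhere, with $a\ne0$. The Fourier coefficients of $g$ factorize, so $\gamma(1,1)\gamma(2,2)=\gamma(1,2)\gamma(2,1)$. By (b), this says that
\[
\int q^2d\mu\int q^8d\mu=\Bigl(\int q^5d\mu\Bigr)^2 .
\]
Equality in the Cauchy--Schwarz inequality forces the restriction of $\mu$ to $(0,1)$ to be concentrated at one point at most. Then $\gamma(h)=\sigma^2q^{\|h\|^2}$ for $h\ne0$, which was excluded.
\end{proof}

\end{document}
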